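# The number of least quantile of squares hyperplanes in a sample with frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa and Plastria obtain a least quantile of squares line for every quantile by inspecting $O(n^3)$ candidates, where $n$ is the number of distinct observations. We show that this order cannot be lowered when arbitrary frequencies are allowed. In a full-rank model with $p\ge2$ coefficients, one of them an intercept, the worst-case number of hyperplanes needed for all quantiles is exactly $\binom n{p+1}+1$.

For fixed $p$, this number becomes $\Theta(M^{2p-1})$ for integer coordinates bounded by $M$, and $\Theta(n^p\min\{n,\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\})$ when a relative error $0<\varepsilon\le1/2$ is accepted.

*Keywords:* Least quantile of squares regression; Minquantile optimization; Chebyshev fit; Lower bounds

## 1. Introduction

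Given distinct points $(x_i,y_i)\in\mathbb R^{p-1}\times\mathbb R$, $i=1,\dots,n$, with positive integer frequencies $w_i$ of sum $N$, put $X_i=(1,x_i)$ and $r_i(\theta)=y_i-X_i\theta$. Let $q_m(\theta)$ be the $m$th smallest absolute residual, counted with frequencies. A minimizer of $q_m$ is an *$m/N$-minquantile*, or *least quantile of squares*, hyperplane. The median gives the estimator of Rousseeuw (1984).

Carrizosa and Plastria (1995a, b) showed that $O(n^{p+1})$ candidates contain such a hyperplane for every $m$. They evaluate the candidates in $O(n^3)$ time for $p=2$ and $O(n^{p+2})$ time in general, and discard those which are dominated. For unit frequencies, at most $n$ candidates need to be kept.

For general frequencies we know of no earlier superlinear lower bound on the number that must be kept. The closest result is due to Krivulin (1992): for unit frequencies and points in general position, $q_{n-k}$ has $\binom{p+k}{p}$ local minima when $n-k>p$. That count does not tell how many local minima can be global ones.

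We assume throughout that $p\ge2$ and that the $X_i$ span $\mathbb R^p$. Constants in asymptotic bounds depend only on $p$. We prove the following for samples with arbitrary frequencies.

(a) In the worst case exactly $\binom n{p+1}+1$ hyperplanes are needed. There is a sample in which the Chebyshev fit of *every* $p+1$ points is the unique optimum for some quantile (Theorem 1).

(b) The order $n^{p+1}$ already occurs for integers of polynomial size and quantiles above the median. Under the strong exponential time hypothesis, the exponent $p+1$ is needed even for a yes-or-no question about the optimal values (Theorem 2).

(c) For integer coordinates bounded by $M$, the worst case is $\Theta(M^{2p-1})$ (Theorem 3).

(d) With a relative error $0<\varepsilon\le1/2$, the worst case is $\Theta(n^p\min\{n,\sqrt{\varepsilon^{-1}\log\varepsilon^{-1}}\})$. Thus the dependence on $\varepsilon$ is the same in every dimension (Theorem 4).

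## 2. Minquantile lists

For a set $I$ of observations, write
$$W(I)=\sum_{i\in I}w_i,\qquad h(I)=\min_\theta\max_{i\in I}|r_i(\theta)|.$$
The optimal value for the quantile $m/N$ is then $q_m^*=\min\{h(I):W(I)\ge m\}$.

**Definition 1.** For $\varepsilon\ge0$, an *$\varepsilon$-list* is a set of hyperplanes which contains, for each $m=1,\dots,N$, some $\theta$ with $q_m(\theta)\le(1+\varepsilon)q_m^*$. A $0$-list is called *exact*. We denote by $L(n,\varepsilon)$ the maximum, over samples with at most $n$ distinct points, of the size of a smallest $\varepsilon$-list.

**Definition 2.** A *reference* is a set $T$ of $p+1$ observations whose $X_i$ have rank $p$.

We recall some classical facts on Chebyshev approximation (see Cheney, 1966). A reference has a dependency $\sum_{i\in T}\lambda_iX_i=0$, unique up to a factor, and
$$h(T)=\Big|\sum\lambda_iy_i\Big|\Big/\sum|\lambda_i|.\tag{1}$$
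Suppose $\sum\lambda_iy_i>0$. Since $\sum\lambda_ir_i(\theta)=\sum\lambda_iy_i$ for all $\theta$,
$$\max_{i\in T}|r_i(\theta)|\le h(T)\quad\Longrightarrow\quad r_i(\theta)=h(T)\operatorname{sign}\lambda_i\ \text{ whenever }\lambda_i\ne0.\tag{2}$$
If no $\lambda_i$ vanishes, (2) determines a unique *Chebyshev hyperplane* $\theta_T$.

By linear programming duality, a positive $h(I)$ is the largest ratio (1) over the minimal dependent subsets of $I$. Each such subset extends to a reference of the sample. Hence every positive $q_m^*$ is of the form $h(T)$.

**Lemma 1.** *If the positive values $h(T)$ of the references lie in $K$ intervals of the form $[z,(1+\varepsilon)z]$, there is an $\varepsilon$-list of size at most $K+1$.*

**Proof.** Group the $m$ according to an interval containing $q_m^*$, with one more group for $q_m^*=0$. In each group, take an optimal hyperplane for the largest $m$. It serves the whole group because $q_m(\theta)$ is nondecreasing in $m$. □

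## 3. A sample in which every candidate is needed

Fix $n\ge p+1$. For a large integer $R$, consider the polynomial regression sample
$$X_i=(1,R^i,R^{2i},\dots,R^{(p-1)i}),\qquad y_i=n^2i+i^2,\qquad w_i=2^n-2^{n-i}.\tag{3}$$
Any $p$ of the $X_i$ are independent. Order the references $T=\{t_0<\dots<t_p\}$ lexicographically by their *key*
$$(t_1-t_0,\ t_0,\ t_2,\ t_3,\dots,t_p).$$
We shall see that the width of a Chebyshev strip and the weight it covers both increase in this order.

**Lemma 2.** *For $R$ large enough:*

(i) *$h(T)$ is positive and increases strictly with the key;*

(ii) *$r_1(\theta_T)<r_2(\theta_T)<\dots<r_{t_1}(\theta_T)$ for every $T$.*

**Proof.** All limits are for $R\to\infty$. Write $\xi_l=R^{t_l}$ and $z_l=y_{t_l}-y_{t_0}$. For $1\le s\le p$, define
$$\lambda_l=\prod_{0\le k\le s,\ k\ne l}(\xi_l-\xi_k)^{-1},\qquad \mu_l=\Big|\frac{\lambda_l}{\lambda_1}\Big|,\qquad H_s=\frac{z_1-\mu_2z_2+\mu_3z_3-\cdots}{1+\mu_3+\mu_5+\cdots},$$
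where the indices stop at $s$. Thus $H_s$ depends only on $t_0,\dots,t_s$. For $s=p$, the $\lambda_l$ form the dependency of $T$. They alternate in sign and sum to zero, so $2h(T)=|H_p|$.

For $l\ge2$ we have $\mu_l\sim\xi_1\cdots\xi_{l-1}/\xi_l^{\,l-1}$. Therefore $\mu_l\to0$, $\mu_2\xi_2\sim\xi_1$, and $\mu_l\xi_l=o(\xi_1)$ for $l\ge3$.

On passing from $s-1$ to $s$, each $\mu_l$ with $2\le l<s$ is multiplied by
$$\frac{\xi_s-\xi_1}{\xi_s-\xi_l}=1+(1+o(1))\frac{\xi_l}{\xi_s},$$
and $\mu_s$ appears. Regarding its former value as zero, we find that $\mu_2$ grows by $(1+o(1))\xi_1/\xi_s$, while $\mu_3,\dots,\mu_s$ change by $o(\xi_1/\xi_s)$. Consequently,
$$H_s=H_{s-1}-(z_2+o(1))R^{t_1-t_s}\qquad(2\le s\le p).\tag{4}$$

In particular, $H_p\to z_1=n^2(t_1-t_0)+t_1^2-t_0^2$. This limit is positive and increases strictly with the first two entries of the key.

Now let $T,T'$ first differ at a position $s\ge2$, with $t_s<t_s'$. They share $H_{s-1}$. By (4), $2h(T)$ falls short of it by $(z_2+o(1))R^{t_1-t_s}$, and $2h(T')$ by $o(R^{t_1-t_s})$. As $z_2>0$, (i) follows.

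The polynomial with coefficients $\theta_T$ has bounded values at $\xi_1,\dots,\xi_p$. For these $p$ nodes, the Lagrange basis polynomials belonging to $\xi_2,\dots,\xi_p$ tend to zero uniformly on $[0,\xi_1]$. The fitted values therefore vary by $o(1)$ on that interval. Since the $y_i$ increase strictly, (ii) follows. □

**Example.** Small numbers already show the pattern. Take $p=2$ and
$$x=(0,1,10,100,1000),\qquad y=(0,10,23,39,58),\qquad w=(4,6,6,7,8).$$
Then $q_m^*=0$ for $m\le15$, and Table 1 shows that all ten triples are needed.

*Table 1*

| $m$ | 16 | 17 | 18 | 19 | 20 | 21 | 22–23 | 24 | 25–27 | 28–31 |
|---|---|---|---|---|---|---|---|---|---|---|
| Triple | 123 | 124 | 125 | 234 | 235 | 345 | 134 | 135 | 245 | 145 |
| $2q_m^*$ | 7.70 | 9.61 | 9.94 | 10.36 | 12.57 | 12.82 | 19.10 | 22.42 | 24.24 | 33.20 |

**Theorem 1.** *For all $n\ge p+1$,*
$$L(n,0)=\binom n{p+1}+1.$$
*In the sample (3) with $R$ large, the hyperplanes $\theta_T$ are distinct, and each is the unique minquantile hyperplane for some quantile.*

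**Proof.** Lemma 1 gives the upper bound.

The weights in (3) order sets first by cardinality. Of two sets of equal cardinality, the lighter is the one containing the least element of their symmetric difference. Put
$$C(T)=\{t_0,t_0+1,\dots,t_1\}\cup\{t_2,\dots,t_p\}.$$
It follows that $W(C(T))$ increases strictly with the key.

For $|I|\ge p+1$, let $T(I)$ consist of the least element and the $p$ greatest elements of $I$. This is the reference of largest key in $I$. Hence $h(I)=h(T(I))$, and $I\subseteq C(T(I))$.

Let $m=W(C(T))$. If $W(I)\ge m$, then $|I|\ge p+1$ and $W(C(T(I)))\ge m$. By Lemma 2(i), $h(I)\ge h(T)$, with equality only if $T(I)=T$. Equality holds for $I=C(T)$. Thus $q_m^*=h(T)$, and by (2) the only optimum is $\theta_T$.

We also use $m_0=W(\{n-p+1,\dots,n\})$. Here $q^*_{m_0}=0$, and every optimum has at least $p\ge2$ zero residuals.

It remains to show that no hyperplane serves two of the selected quantiles. The set $I=\{i:|r_i(\theta_T)|\le h(T)\}$ contains $T$ and satisfies $h(I)=h(T)$, so $I\subseteq C(T)$. Points with $|r_i(\theta_T)|<h(T)$ therefore have indices below $t_1$, and their residuals are distinct by Lemma 2(ii). This excludes $\theta_T$ as an optimum for $m_0$. It also excludes $\theta_T=\theta_{T'}$ with $h(T')<h(T)$, because $\theta_{T'}$ has equal residuals at $t_0'$ and $t_2'$. □

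**Remark 1.** Adding a positive constant to all the $w_i$ preserves the order of the sets. The bound is therefore attained with frequencies whose ratios are arbitrarily close to one.

**Remark 2.** For $p=2$, writing down an exact list takes $\Omega(n^3)$ time in the worst case. The cubic bound in Theorem 3 of Carrizosa and Plastria (1995a) cannot be lowered, and the $O(n)$ space stated there must be read as excluding the output.

## 4. Samples with small integer data

The sample (3) uses very large numbers, and it bounds running time only through the size of the output. Earlier time bounds concern one quantile: Erickson et al. (2006) relate the median problem to affine degeneracy testing, which gives a conditional exponent $p$.

We obtain the exponent $p+1$ under the *strong exponential time hypothesis* (SETH; see Impagliazzo and Paturi, 2001). It asserts that there is no $\delta>0$ for which $k$-SAT on $v$ variables is solvable in $O(2^{(1-\delta)v})$ time for every $k$. The reduction splits the variables into groups, as in Williams (2005).

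Let $A_0,\dots,A_p$ be finite sets of nonnegative integers, each containing $0$. Put $\sigma=\sum_l\max A_l>0$ and $G=\sigma+1$. Let $v_1,\dots,v_{p-1}$ be the unit vectors of $\mathbb R^{p-1}$, and let $v_p$ be minus their sum. The *column sample* consists of the points
$$(0,-a)\quad(a\in A_0),\qquad (v_l,\ p(\sigma+a))\quad(a\in A_l,\ 1\le l\le p).$$
A point with $a=0$ has frequency $G$. Any other point has frequency $a-a'$, where $a'$ is the predecessor of $a$ in its set.

**Lemma 3.** *For $0\le j\le\sigma$ and $m=(p+1)G+j$,*
$$2q_m^*=p\sigma+\min\{s\in A_0+\dots+A_p:\ s\ge j\}.$$

**Proof.** A set $I$ of weight at least $m$ contains all points with $a=0$. Let $a_l$ be the largest element it uses in $A_l$. Then $W(I)\le(p+1)G+\sum a_l$, with equality if all smaller elements are used.

The points belonging to $a_0,\dots,a_p$ form a reference $T$ with dependency $(-p,1,\dots,1)$, so $2h(T)=p\sigma+\sum a_l$. Each column has length at most $p\sigma\le2h(T)$. Hence the Chebyshev strip of $T$ covers $I$, and $h(I)=h(T)$. □

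**Theorem 2.** (i) *For $n\ge2(p+1)$ there is an integer sample with at most $n$ distinct points, with $N$ and all coordinates $O(n^{p+1})$, in which the quantiles $m>N/2$ require at least $\lfloor n/(p+1)\rfloor^{p+1}$ hyperplanes.*

(ii) *Fix $p$ and $\delta>0$, and assume SETH. No algorithm decides in $O(n^{p+1-\delta})$ time, given a sample with $O(\log n)$-bit integer coordinates and frequencies and a range of values of $m$, whether $q_m^*=q_{m+1}^*$ for some $m$ in the range.*

**Proof.** (i) Put $\nu=\lfloor n/(p+1)\rfloor$ and $A_l=\nu^l\{0,\dots,\nu-1\}$. Each $j=0,\dots,\nu^{p+1}-1$ has a unique representation $\sum a_l$, and the corresponding $m$ exceeds $N/2$. By (2), the fitted values of an optimal hyperplane at $0$ and $v_l$ add up to $p\sigma+pa_l-a_0$. Reduction modulo $\nu$ recovers $a_0$, and then every $a_l$ is known. Thus the hyperplane determines $j$.

(ii) Take a $k$-CNF formula on $(p+1)b$ variables, with distinct nontautological clauses numbered $1,\dots,B-1$. Put $V=2^{(p+1)b}$. Identify an assignment with an integer $j=j_0+\dots+j_p<V$, where $j_l\in2^{bl}\{0,\dots,2^b-1\}$ assigns the $l$th group of variables. For a clause $c$, define the tags
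$$\tau_l(c)=cB^{l-1}\quad(l\ge1),\qquad \tau_0(c)=B^p-\sum_{l\ge1}\tau_l(c)\ge1.$$
Let $A_l$ contain $0$ and all numbers $V\tau_l(c)+j_l$ for which $j_l$ satisfies no literal of $c$. Add $V(B^p+1)$ to $A_0$.

By uniqueness of base-$B$ expansions, $p+1$ tags add up to $B^p$ exactly when they come from one clause. Hence $VB^p+j\in A_0+\dots+A_p$ if and only if $j$ falsifies a clause. By Lemma 3, the formula is satisfiable if and only if $q_m^*=q_{m+1}^*$ for some $m=(p+1)G+VB^p+j$ with $0\le j<V$.

The sample size $n$ and the construction time are $2^{b+o(b)}$, and all numbers have $O(b)$ bits. An algorithm as described would therefore contradict SETH. □

Frequencies arise naturally when data are recorded on an integer grid. Bounded coordinates restrict the possible optimal values, and the resulting bound is sharp.

**Theorem 3.** *Among samples in $\{-M,\dots,M\}^p$, the largest size of a smallest exact list is $\Theta(M^{2p-1})$. The lower bound holds with $N=O(M^{2p-1})$ and uses only $m>N/2$.*

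**Proof.** In (1), the $\lambda_i$ may be taken to be signed minors of the design matrix, which are integers of size $O(M^{p-1})$. The numerator is then $O(M^p)$, and Lemma 1 gives the upper bound.

For the lower bound, it suffices to use coordinates $O(M)$ with $M$ large. Put $d=p-1$, let $e_l$ be the unit vectors of $\mathbb R^d$, and now set
$$v_1=-e_1,\qquad v_l=Me_{l-1}-e_l\quad(2\le l\le d),\qquad v_p=Me_d.$$
For $x=(x_1,\dots,x_d)$, define $c_l(x)=\sum_{k=l}^dM^{k-l}x_k$ and $c(x)=1+\sum_{l\le d}c_l(x)$. Then
$$x+\sum_{l\le d}c_l(x)v_l=0.\tag{5}$$
Let $\mathcal B=\{M,\dots,2M-1\}^d$ and $D=c(v_p)$. By (5), the origin is interior to the simplex $v_1,\dots,v_d,x$ for every $x\in\mathcal B\cup\{v_p\}$.

Let $\beta_1,\dots,\beta_p$ be barycentric coordinates with respect to $v_1,\dots,v_p$. They are $O(1)$ on $\mathcal B$, since the $v_l/M$ tend to the vertices of a fixed simplex. Moreover, $\beta_p=c/D\ge1$ on $\mathcal B$. Choose an integer $\kappa$, depending only on $p$, which exceeds $1+\sum_{l\le d}|\beta_l|$ on $\mathcal B$.

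*The sample.* It has three kinds of points:

- a *cloud* of points $(x,y)$, with $x\in\mathcal B$ and $y\in\{0,\dots,M-1\}$, each of frequency $1$;
- for $l\le d$, a *column* of points $(v_l,2\kappa i)$, with $0\le i<M/(2\kappa)$, each of frequency $M^{p+d-l}$ when $i>0$;
- the points $P_0=(0,-K)$ and $P_1=(v_p,-\kappa M)$, where $K$ is a large constant multiple of $M$.

The points $P_0,P_1$ and the $d$ points $(v_l,0)$ each receive frequency $G$, one more than the total of all remaining frequencies. Thus $N=O(M^{2p-1})$.

For a vector $j=(j_1,\dots,j_d)$ of column indices, let $U_{j,t}$ be the affine function with values $2\kappa j_l$ at $v_l$ and $t$ at $v_p$. With $J(j)=\sum_lM^{d-l}j_l$, (5) gives
$$U_{j,t}(0)=(2\kappa MJ(j)+t)/D.\tag{6}$$
A cloud point lies on or below the graph of $U_{j,t}$ exactly when
$$t\ge t_j(x,y):=\Big(y-\sum_{l\le d}2\kappa j_l\beta_l(x)\Big)\Big/\beta_p(x).$$
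Note that $|t_j(x,y)|<\kappa M$.

*The quantiles.* For each $j$ and each value $t$ taken by $t_j$ on the cloud, put
$$m=(p+1)G+M^pJ(j)+\#\{(x,y):t_j(x,y)\le t\}>N/2.$$
The function $U_{j,t}$ is $O(M)$ at all design points. By the choice of $K$, no point lies below the parallel hyperplane through $P_0$. The strip between the two hyperplanes has weight $m$, so $2q_m^*\le K+U_{j,t}(0)$.

Conversely, a set $I$ of weight at least $m$ contains the $p+1$ points of frequency $G$. Its highest column indices $j'$ satisfy $J(j')\ge J(j)$.

If this inequality is strict, use the reference formed by $P_0$, $P_1$ and the column tops of $I$. By (6), it gives $2h(I)\ge K+U_{j',-\kappa M}(0)>K+U_{j,t}(0)$.

Otherwise $j'=j$, and $I$ contains a cloud point with $t_j(x,y)\ge t$. Using that point in place of $P_1$ gives $2h(I)\ge K+U_{j,t}(0)$.

Hence $2q_m^*=K+U_{j,t}(0)$, and by (2) every optimum has residual $-q_m^*$ at $P_0$. By (6), different pairs $(j,t)$ require different hyperplanes.

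*The count.* For $t=t_j(x,y)$, (5) yields
$$U_{j,t}(0)=\frac{y+\sum_l2\kappa j_lc_l(x)}{c(x)}.$$
The function $c(x)=1+\sum_kx_k(1+M+\dots+M^{k-1})$ is injective on $\mathcal B$, because each coefficient exceeds $M-1$ times the sum of the preceding ones. Cloud points for which the displayed fraction is in lowest terms therefore give distinct values of $t$.

Fix $x_2,\dots,x_d$. The denominator runs through $M$ consecutive integers, and for each of them so does the numerator. If $n_\pi\le M/\pi+1$ denominators are divisible by the prime $\pi$, the number of reducible fractions is at most
$$\sum_\pi n_\pi(M/\pi+1)\le M^2\sum_\pi\pi^{-2}+O(M\log M)<M^2/2.$$
Each $j$ thus gives at least $M^p/2$ values of $t$. There are $\Omega(M^{p-1})$ vectors $j$. □

## 5. Approximate minquantile lists

Geometric rounding, as in Papadimitriou and Yannakakis (2000), gives $\varepsilon$-lists whose size depends on the ratio of the largest to the smallest positive $q_m^*$. That ratio is not bounded in terms of $n$. We determine the best bound that is independent of the coordinates and frequencies.

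Two lemmas on real numbers are needed. The first is the usual charging argument for hierarchies of nets (cf. Callahan and Kosaraju, 1995; Har-Peled and Mendel, 2006).

**Lemma 4.** *Let $P\subset\mathbb R$ be finite and $\rho\ge16$. There are sets $P_s\subseteq P$, $s\in\mathbb Z$, with $\sum_s|P_s|\le10|P|$ and the following property. If $z,z'\in P$ and $\rho^{s+1}\le|z-z'|\le\rho^{s+4}$, then $z$ is within $\rho^s$ of $P_s$.*

**Proof.** Choose nested sets $E_s\supseteq E_{s+1}$, with $E_s$ a maximal $\rho^s$-separated subset of $P$. Let $P_s$ consist of the points of $E_s$ having another point of $E_s$ within $2\rho^{s+4}$. The points of $E_s$ nearest to $z$ and $z'$ are distinct and belong to $P_s$.

Distinct points of $P_s\cap E_{s+5}$ have distinct such neighbours, all outside $E_{s+5}$. Hence $|P_s|\le2|E_s\setminus E_{s+5}|$. Each point lies in at most five of these differences. □

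**Lemma 5.** *Let $k\ge16$ and $\eta=\ln k/(50k^2)$. There are sets $A,B$ of $k$ positive integers such that at least $k^2/8$ pairs $(u,v)\in A\times B$ are isolated, in the following sense: $v>2u$, and every other pair $(u',v')$ satisfies*
$$|(v'+u')-(v+u)|>\eta(v+u),\qquad |(v'-u')-(v-u)|>\eta(v-u).$$

**Proof.** Draw all $2k$ numbers independently with density $1/(\ell x)$ on $[1,k]$, where $\ell=\ln k$. A given pair has $v>2u$ with probability $(1-\ln2/\ell)^2/2>1/4$. Condition on such values, and write $S=v+u$, $D=v-u$.

Consider a pair sharing no element with $(u,v)$. If it violates the first inequality, its larger element is at least $(1-\eta)S/2$. Given the other element, it also lies in an interval of length $2\eta S$. This has probability at most $10\eta/\ell$. If the pair violates the second inequality, then $v'\ge(1-\eta)D$ and, given $u'$, it lies in an interval of length $2\eta D$. This has probability at most $3\eta/\ell$.

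A pair sharing one element can violate an inequality only if its other element is within $2\eta k$ of the one it replaces. This has probability at most $4\eta k/\ell$.

The total failure probability is at most $(13+8)\eta k^2/\ell<1/2$. Some outcome therefore has at least $k^2/8$ isolated pairs. The conditions are strict and homogeneous, so the numbers can be made rational and then integral. □

**Theorem 4.** *Put $\varphi(\varepsilon)=1+\sqrt{\varepsilon^{-1}\ln(1+\varepsilon^{-1})}$. For all $n\ge p+1$ and $\varepsilon>0$,*
$$L(n,\varepsilon)=\Theta\big(n^p\min\{n,\varphi(\varepsilon)\}\big).$$

**Proof of the upper bound.** By Theorem 1, it suffices to prove the bound $O(n^p\varphi(\varepsilon))$. Put $\delta=\min\{\varepsilon,1/(8p)\}$ and $\rho=1/\delta$. We construct $O(n^p)$ objects, called flags, such that each $h(T)$ is nearly determined by two flags of its own order of magnitude.

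For every set $U$ of $p-1$ observations with independent $X_i$, fix a hyperplane $\theta^U$ through them and a vector $d_U\ne0$ orthogonal to their $X_i$. Whenever $X_id_U\ne0$, write
$$a_i=|X_id_U|,\qquad \tau_i=r_i(\theta^U)/(X_id_U).$$
For $\gamma\in\{\rho,1+4p\delta\}$ and $g\in\mathbb Z$, apply Lemma 4 to
$$P=\{\gamma^g\tau_i:\ \gamma^{g-1}\le a_i<\gamma^{g+2}\}.$$
Call $(U,\gamma,g,z)$ a *flag of level $s$* if $z\in P_s$, and let $F_s$ count these flags. For fixed $U$ and $\gamma$, an index occurs for at most three values of $g$. Hence $\sum_sF_s=O(n^p)$.

Consider a reference with $\rho^{s+2}\le h(T)<\rho^{s+3}$, normalized by $\sum|\lambda_i|=1$. Call $i$ *major* if $|\lambda_i|\ge\delta$. Because of the intercept, the coefficients of each sign have total absolute value $1/2$. Each sign therefore has a major index. If $j$ is the only major index of its sign, then
$$1/2-p\delta\le|\lambda_j|\le1/2.\tag{7}$$

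Let $i,j$ be any two major indices and $U=T\setminus\{i,j\}$. Both $U\cup\{i\}$ and $U\cup\{j\}$ are independent. Multiplying the dependency by $d_U$ and by $\theta^U$ gives
$$|\lambda_i|a_i=|\lambda_j|a_j,\qquad h(T)=|\lambda_j|\,a_j\,|\tau_i-\tau_j|.\tag{8}$$
Suppose $a_i/a_j\in[1/\gamma,\gamma]$, which always holds for $\gamma=\rho$. Choose $g$ with $\gamma^g\le a_j<\gamma^{g+1}$. Then $\gamma^g\tau_i$ and $\gamma^g\tau_j$ lie in the same set $P$, at a distance between $h(T)/\rho$ and $\rho h(T)$. Lemma 4 supplies flags $(U,\gamma,g,z_i)$ and $(U,\gamma,g,z_j)$ of level $s$ with
$$|z_i-\gamma^g\tau_i|,\ |z_j-\gamma^g\tau_j|\le\delta\gamma^g|\tau_i-\tau_j|.\tag{9}$$

*Case of four or more major indices.* Removing two disjoint major pairs in turn gives sets $U,U'$ with union $T$. Both occur in flags of level $s$, so there are at most $F_s^2$ such references.

*Case of three major indices $i,j,k$.* One of them, say $j$, satisfies (7). By (8) and (9) with $\gamma=\rho$,
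$$h(T)=(1+O(\delta))\,a_j|\rho^{-g}z_i-\tau_j|/2.$$
This estimate depends only on one flag and on $j$. Moreover, $j$ belongs to $T\setminus\{i,k\}$, which occurs in a flag of level $s$. There are thus at most $(p-1)F_s^2$ estimates.

*Case of two major indices $i,j$.* Both satisfy (7), so we may take $\gamma=1+4p\delta$. Then $h(T)=(1+O(\delta))|z_i-z_j|/2$, giving at most $F_s^2$ estimates.

The values $h(T)$ in $[\rho^{s+2},\rho^{s+3})$ are therefore covered by $O(F_s^2)$ intervals $[z,(1+\delta)z]$. The entire range is covered by $O(\rho\ln\rho)$ such intervals. Since
$$\sum_s\min\{F_s^2,\rho\ln\rho\}\le\sqrt{\rho\ln\rho}\,\sum_sF_s=O(n^p\varphi(\varepsilon)),$$
Lemma 1 gives the upper bound.

**Proof of the lower bound.** We may assume $n\ge6p$. Let $k$ be the largest integer in $[16,n/6]$ with $1000\varepsilon k^2\le\ln k$, and take $A,B$ from Lemma 5. Then $20\varepsilon\le\eta$. If there is no such integer, put $k=1$, $A=\{1\}$, $B=\{3\}$, and call the only pair isolated. In either case, $k=\Omega(\min\{n,\varphi(\varepsilon)\})$.

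Put
$$\sigma=\max A+\max B,\quad J=\Big\lfloor\frac n{4k+2}\Big\rfloor,\quad\nu=\Big\lfloor\frac n{2p}\Big\rfloor,\quad E=\nu^{p-1}.$$
Choose an integer $\Lambda\ge2(1+\varepsilon)\sigma$, and let $H=\Lambda^{JE}$. Write observations as vectors $P\in\mathbb R^p$, with the response last, and let $e_1,\dots,e_p$ be the unit vectors. Residuals then have the form $b+a\cdot P$, with $a_p=1$. Below, $R\to\infty$ with all other parameters fixed.

*The sample.* It has at most $n$ points and full rank.

- For $0\le\beta<J$, *block* $\beta$ consists of the points $4\beta He_p+\Lambda^{\beta E}ze_1$, with $z\in(-A)\cup\{0\}\cup B$. The point with $z=0$ is its *anchor*, and the two neighbours of the anchor are its *gates*.
- For $1\le l<p$, *class* $l$ consists of the points $R(e_l-\Lambda^{i\nu^{l-1}}e_{l+1})$, with $0\le i<\nu$.

Each frequency is an increment plus a base; unspecified terms are zero. A block point with $z\ne0$ has as increment the distance from $z$ to its neighbouring value towards $0$. The right gate of block $\beta$ has a further increment $\sigma E\beta$. Point $i$ of class $l$ has increment $\sigma i\nu^{l-1}$.

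Let $\Delta$ be the sum of all increments, and put $G_l=(\Delta+1)(n+1)^l$. The base is $G_0$ for gates, $G_l$ for class $l$, and $G_p$ for anchors. Each $G_l$ exceeds $\Delta$ plus the total of all smaller bases.

*The quantiles.* For $g=\beta E+f$, with $0\le\beta<J$ and $0\le f<E$, define
$$m(g,u,v)=2G_0+G_1+\dots+G_p+\sigma g+u+v.$$
This is the weight of the part $-u\le z\le v$ of block $\beta$, together with the class points indexed by the base-$\nu$ digits $i_1,\dots,i_{p-1}$ of $f$.

Fix an isolated pair, and write $S=v+u$, $D=v-u$, $m=m(g,u,v)$. Choose $b=-4\beta H-\Lambda^gD/2$ and successively $a_l=\Lambda^{i_l\nu^{l-1}}a_{l+1}-b/R$. The selected class points have residual zero, and $a_1=\Lambda^f+o(1)$. Hence
$$q_m^*\le\Lambda^gS/2+o(1).\tag{10}$$

Now let $q_m(\theta)\le(1+\varepsilon)q_m^*$, so that $q_m(\theta)\le H$. Put $I=\{i:|r_i(\theta)|\le q_m(\theta)\}$. Its weight forces $I$ to contain an anchor. Their spacing allows only one, say that of block $\beta'$. In particular, $b$ is bounded independently of $R$.

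Proceed through the classes $l=p-1,\dots,1$, starting from $a_p=1$. Two points of class $l$ in $I$ would force $a_{l+1}=o(1)$, whereas inductively $a_{l+1}\ge1-o(1)$. The weight then forces exactly one point, say $i'_l$, and
$$a_l=\Lambda^{i'_l\nu^{l-1}}a_{l+1}+o(1).$$
It follows that $a_1=\Lambda^{f'}+o(1)$, where $f'=\sum_l i'_l\nu^{l-1}$. These estimates are uniform in $\theta$.

On every block, the term of the residual involving $a_1$ is smaller than $H$ in absolute value. Thus $I$ meets only block $\beta'$. By weight it contains both gates, and so it meets that block in an interval $-u'\le z\le v'$, with $(u',v')\in A\times B$. Therefore $W(I)=m(g',u',v')$, where $g'=\beta'E+f'$. From $W(I)\ge m$ we get $g'\ge g$.

Write the residuals on this block as $a_1\Lambda^{\beta'E}(z-c)$. Comparing those at its two covered extremes with (10) gives, for large $R$,
$$\Lambda^{g'-g}\big(u'+v'+|2c-(v'-u')|\big)\le(1+2\varepsilon)S<\Lambda.$$
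So $g'=g$, and then $S\le u'+v'\le(1+2\varepsilon)S$. Isolation yields $(u',v')=(u,v)$. Consequently,
$$|2c-D|\le2\varepsilon S\le6\varepsilon D.$$

*The count.* The hyperplane determines $\beta$ through $b$ and $f$ through $a_1$, and hence determines $g$ and $c$. If it served two isolated pairs, with differences $D\le\widetilde D$, then $k\ge16$ and
$$\widetilde D/D\le(1+6\varepsilon)/(1-6\varepsilon)\le1+20\varepsilon\le1+\eta,$$
contrary to isolation. Every $\varepsilon$-list therefore has at least $JEk^2/8=\Omega(n^pk)$ elements. □

## 6. Concluding remarks and extensions

For fixed $p$ and arbitrary frequencies, Theorem 1 settles the exponent of the time needed to produce an exact list, since a standard arrangement traversal nearly attains it. For each $m$, some optimal pair $(\theta,q_m^*)$ is a vertex of the arrangement of the $2n$ hyperplanes $r_i(\theta)=\pm h$. One sorts the vertices along each of its $O(n^p)$ lines, updates the covered weight along the line, and finally removes dominated vertices by sorting. This takes $O(n^{p+1}\log n)$ arithmetic operations. Thus the $O(n^{p+2})$ bound of Carrizosa and Plastria (1995a) can be improved by a factor $n/\log n$, and by no more than a factor of order $n$.

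Our lower bounds depend on frequencies. They say nothing about the running time for unit frequencies, where an exact list needs at most $n$ elements.

The sample in Theorem 1 has exponential total frequency, while Theorem 2(i) loses only a constant factor with $N=O(n^{p+1})$. We do not know whether the exact maximum $\binom n{p+1}+1$ can be attained with $N$ polynomial in $n$.
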